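# Exponential Smoothed Complexity of Gauss-Newton and Related Descent Methods for Nonlinear Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that noise in the data does not remove the worst-case behavior of the standard methods for nonlinear least squares. For every small $\varepsilon$ we construct a large residual problem with $O(\log(1/\varepsilon))$ variables and observations. Its derivatives of every order are bounded, its Jacobian has nearly orthonormal columns everywhere, and its residual norm is polylogarithmic in $1/\varepsilon$. Every observation carries independent Gaussian noise of inverse polylogarithmic size. With probability tending to one, the Gauss-Newton and Levenberg-Marquardt methods with backtracking, and the hybrid structured BFGS method of Zhou and Chen, need $\varepsilon^{-2}$ iterations from a prescribed starting point to bring the gradient norm below $\varepsilon$. Cubic regularization needs $\varepsilon^{-3}$ᐟ$^{2}$ iterations. These bounds hold, and are sharp, up to powers of $\log(1/\varepsilon)$. They follow from one theorem about all sequences with bounded steps and a weak sufficient decrease property. We also prove an exponential lower bound for steepest descent with backtracking on smooth functions with a random linear perturbation.

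**Keywords.** Nonlinear least squares, Gauss-Newton method, structured quasi-Newton method, smoothed analysis, complexity lower bound.

**AMS subject classification.** 90C30, 90C60, 65K05

## 1 Introduction

We consider fitting a smooth model $F:R^n\to R^m$ to data $y\in R^m$, that is,

$$\min f(x)=\frac12\|r(x)\|^2,\qquad r(x)=F(x)-y,\quad x\in R^n. \tag{1.1}$$

Norms are Euclidean norms or the induced operator norms. With $J$ the Jacobian of $F$,

$$\nabla f=J^Tr,\qquad \nabla^2f=J^TJ+S,\qquad S=\sum_{i=1}^m r_i\nabla^2F_i .$$

For a sequence $\{x_k\}$ we write $g_k=\nabla f(x_k)$, $J_k=J(x_k)$, $r_k=r(x_k)$ and $s_k=x_{k+1}-x_k$.

A long-standing goal is a method for (1.1) that converges from remote starting points and is fast even when the residual does not vanish. The hybrid method of Fletcher and Xu [11] was designed for this purpose. Zhou and Chen [20] gave a hybrid Gauss-Newton structured BFGS method with a proof of global convergence. At a nonzero residual limit it converges superlinearly if $\nabla^2f$ and $S$ are positive definite there and the parameters are suitably chosen. Results of this kind do not say how long the global phase lasts.

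Worst-case theory gives a pessimistic answer. To reach $\|g_k\|<\varepsilon$, steepest descent may need about $\varepsilon^{-2}$ iterations, and cubic regularization about $\varepsilon^{-3/2}$; see Cartis, Gould and Toint [6] and Carmon et al. [5]. Yudin and Gasnikov [18] recently proved a bound of order $\varepsilon^{-2}$ for Gauss-Newton type methods.

These examples use exact data, whereas measured data contain noise that is usually far larger than $\varepsilon$. There is good reason to expect noise to help. If $J$ has full column rank, then for almost every $y$ all stationary points of (1.1) are nondegenerate [14, §6]. Moreover, noise blocks a long flat valley by creating local minimizers along it. This suggests a question in the sense of the smoothed analysis of Spielman and Teng [16].

> Suppose that the model is smooth, its Jacobian is well conditioned, and the data have noise level $\sigma$. Do the standard methods usually finish in a number of iterations polynomial in $m$, $1/\sigma$, the bounds on $F$ and its derivatives, and $\log(1/\varepsilon)$?

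Positive smoothed results are known for polynomial systems [4] and for the Burer-Monteiro method [7]. Cortild and Cartis [9] give smoothed bounds for gradient and Gauss-Newton methods in a different perturbation model, under conditions such as convexity or gradient domination. On the negative side, Du et al. [10] show that gradient descent can take exponential time from a random starting point, but their objective is not perturbed. Michel and Scott [13] prove a superpolynomial smoothed lower bound for a combinatorial local search method.

In this paper we answer the question negatively, with sharp exponents. For every large even $K$ we construct a model with $n=2K+1$, $m=4K+4$, bounded derivatives and $J^TJ=I+O(1/K)$. The noise level is $\sigma=K^{-23}$ and the tolerance is $\varepsilon=K^{-26}2^{-K/2}$. With probability at least $1-1/K$, the following bounds hold simultaneously for methods started at the origin with fixed algorithmic constants.

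| Method | Iterations needed |
|---|---|
| Gauss-Newton, Levenberg-Marquardt or steepest descent with backtracking; the method of [20] | $\ge K^{-33}\varepsilon^{-2}$ |
| Adaptive regularization of order $p$ (cubic for $p=2$) | $\ge K^{-33}\varepsilon^{-(p+1)/p}$ |
| Trust region methods with bounded radii and bounded model Hessians | $\ge K^{-28}\varepsilon^{-1}$ |

The exponents in the first two rows are those of the worst-case upper bounds, although $\sigma/\varepsilon$ is exponentially large. To our knowledge, no superpolynomial smoothed lower bound has been published for these methods on such problems.

There are two difficulties. The model must be chosen before the noise is drawn, so a flat valley cannot be placed where it is needed. Also, one model must control many different methods. Our idea is to make the method measure the noise and then cancel it. The iterates pass through a sequence of forks. Each fork reveals one binary digit of the noise, and the digit is stored in the position of the iterate. The model uses the stored digits to shift itself by an increasingly accurate estimate of the noise.

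The digits are found by ordinary bisection, as in an analog-to-digital converter. Objectives built from corridors appear in [10, 12, 17]. The new element is the use of such an objective to remove its own perturbation.

The construction and the lower bounds are given in Section 2. In Section 3 we apply them to specific methods.

## 2 Construction and complexity analysis

We first explain the approach. Take $F(u)=(\cos u,\sin u,1-\varepsilon u)$ and $y=0$. On $[0,1/(2\varepsilon)]$ the slope of $f$ is of order $\varepsilon$, and the Gauss-Newton method needs order $\varepsilon^{-2}$ steps to cross this interval. Noise $w\in R^2$ in the first two observations adds a sinusoid of amplitude $\|w\|$ to $f$. If $\|w\|\gg\varepsilon$, there is then a local minimizer in every period.

The slow behavior returns if the center of the circle is moved to within a small multiple of $\varepsilon$ of $w$. The sign of the slope along the circle tells on which side of a line through the center $w$ lies. Hence a descent method can be made to locate $w$ by bisection.

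The following definition describes the methods that we treat.

**Definition 2.1.** *Let $\eta\in(0,1]$. A finite or infinite sequence $\{x_k\}$ is $\eta$-dissipative for $f$ if there are numbers $V_k\ge f(x_k)$, with $V_0=f(x_0)$, such that*

$$\|s_k\|\le1/\eta,\qquad V_k-V_{k+1}\ge\eta\|s_k\|\min\{1,\Gamma_k,\Gamma_{k+1}\}, \tag{2.1}$$

*where $\Gamma_k=\|g_k\|^2+V_k-f(x_k)$. It has order $p\ge1$ if, in addition,*

$$V_k-V_{k+1}\ge\eta\|s_k\|^{p+1}. \tag{2.2}$$

For a monotone method one takes $V_k=f(x_k)$. The second inequality in (2.1) is then a weak form of the descent conditions in [1, 2]. Nothing is assumed about how the steps are computed. They may be random, and they may use complete knowledge of $F$ and $y$.

Throughout, $K$ is a sufficiently large even integer. Constants denoted by $C_j$ or implied by $O(\cdot)$ depend at most on the order of differentiation. We fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let

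$$\Lambda=K^7,\qquad H=K^{15},\qquad L\ge\Lambda .$$

### 2.1 A tree of valleys

Write $x=(u,z)\in R\times R^{2K}$. The coordinates of $z$ are $z_j^+,z_j^-$ for $1\le j\le K$, with unit vectors $\mathbf e_j^\pm$. For a word $b=(b_1,\dots,b_j)$ of signs, $0\le j\le K$, put

$$u_b=\Lambda\sum_{i\le j}b_i,\qquad z_b=H\sum_{i\le j}\mathbf e_i^{b_i}.$$

Let $b'$ be $b$ without its last letter. We use two kinds of segments, both called *edges*.

- The *valley* of $b$ is $\{(u_b+t,z_b):-\Lambda\le t\le\ell\}$. Here $\ell=\Lambda$ if $j<K$, and $\ell=L$ if $j=K$. Its level is $2j$. Valleys with $j<K$ are called *forks*.
- For $j\ge1$, the *link* of $b$ is $\{(u_b,z_{b'}+t\mathbf e_j^{b_j}):-\Lambda\le t\le\ell\}$ with $\ell=H$. Its level is $2j-1$.

The link of $b$ is a *child* of the valley of $b'$, and the valley of $b$ is the child of the link of $b$. An edge and its child are called *adjacent*. They are perpendicular, and the point $t=0$ of the child is an endpoint of the parent. A fork has one child at each end.

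For an edge $e$, we write $\lambda_e$ for its level and $\ell_e$ for its value of $\ell$. We write $t_e(x)$ for the parameter of the projection of $x$ onto the line containing $e$.

**Lemma 2.1.** *Distinct nonadjacent edges are at distance at least $\Lambda$.*

*Proof.* Suppose first that their words differ at some position, and let $i$ be the first such position. If both edges are links of words of length $i$, their $u$-coordinates differ by $2\Lambda$. Otherwise one of the coordinates $z_i^\pm$ equals $H$ on one edge and $0$ on the other.

In the remaining case one edge is a descendant of the other. If a link lies strictly between them, its running coordinate equals $0$ on the earlier edge and $H$ on the later one. If not, they are two successive links, and their $u$-coordinates differ by $\Lambda$. □

Let $\psi(t)=t^2\chi(t)$, and let $\zeta_e(x)$ be $x$ minus its projection onto the line containing $e$. Define

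$$q_e=\|\zeta_e\|^2+\psi(t_e-\ell_e)+\psi(-\Lambda-t_e).$$

The *tube* of $e$ is $T_e=\{q_e\le2\}$. Its points are within distance $2$ of $e$. By Lemma 2.1, a point lies in at most two tubes, and two tubes meet only if their edges are adjacent. Set

$$\beta_e=1-\chi(q_e/4),\qquad Q_e=-1+\frac{q_e-2\lambda_e}{4K},$$

$$P=\sum_e\beta_eQ_e\prod_{e'\text{ child of }e}(1-\beta_{e'}),\qquad \Omega=\{x:P(x)\le-1/2\}. \tag{2.3}$$

Thus each tube is a trough with a level floor, and each child lies slightly lower than its parent. The function $P$ vanishes outside the tubes, so $\Omega$ is contained in their union.

**Lemma 2.2.** *The function $P$ is $C^\infty$, with $-2\le P\le0$ and $\|\nabla^jP\|\le C_j$. Moreover,*

$$\nabla P=\sum_e\alpha_e\nabla q_e,\qquad\alpha_e\ge0,$$

*where $\alpha_e=0$ outside $T_e$ and wherever $q_{e'}\le1$ for a child $e'$ of $e$. On $\Omega$ we have $\sum_e\alpha_e\ge1/(16K)$.*

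*Proof.* Near any point there are an edge $e$ and a child $e'$ such that

$$P=\beta_{e'}Q_{e'}+(1-\beta_{e'})\beta_eQ_e,$$

where either $\beta$ may vanish. On $T_e$ we have $-2\le Q_e<0$, and the derivatives of $q_e$ are bounded independently of $K$. This gives the first assertion.

On $T_e\cap T_{e'}$ we have $Q_{e'}\le Q_e$. Hence $Q_{e'}\le\beta_eQ_e$ on $T_{e'}$. Let a dot denote differentiation with respect to $q$. Since $\dot\beta\le0$, the chain rule gives

$$\alpha_e=(1-\beta_{e'})\Big(\frac{\beta_e}{4K}+\dot\beta_eQ_e\Big)\ge\frac{(1-\beta_{e'})\beta_e}{4K},$$

$$\alpha_{e'}=\frac{\beta_{e'}}{4K}+\dot\beta_{e'}(Q_{e'}-\beta_eQ_e)\ge\frac{\beta_{e'}}{4K}.$$

Finally, $\beta_{e'}+(1-\beta_{e'})\beta_e\ge|P|/2\ge1/4$ on $\Omega$. □

A word of length $K$ determines a *route*: the chain of $2K+1$ edges from the valley of the empty word to the valley of that word. On each fork of the route we reverse the sign of $t_e$ if necessary, so that the next edge of the route is attached at $t_e=\ell_e$. We write $\partial_e$ for the derivative in the direction of increasing $t_e$.

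**Assumption A.** We have $f=\Theta(P)+G$ with smooth $\Theta$ and $G$. There are numbers $e^{-K}\le\varepsilon\le\bar\varepsilon\le K^{-3}$ such that the following hold.

(I) On $[-2,0]$, $\Theta$ is convex and $1/(2K)\le\Theta'\le2/K$.

(II) $G\ge-K^{-3}$ on $R^n$. On every tube, $|G|$, $\|\nabla G\|$ and $\|\nabla^2G\|$ are at most $K^{-3}$.

(III) On the tube of each valley, $G$ is the sum of a function of $u$ and a function of $z$.

(IV) There is a route such that $\partial_eG\le-\varepsilon$ on $T_e$ for each of its edges $e$. For its last edge, also $\partial_eG\ge-\bar\varepsilon$ on $T_e$.

Under Assumption A, let $\mathcal R$ be the set of points of $\Omega$ that lie in the tube of some edge $e$ of this route, with $t_e\ge-\Lambda/2$ if $e$ is a fork. We note that

$$\operatorname{dist}(\mathcal R,T_{\tilde e})>K\quad\text{for every edge }\tilde e\text{ outside the route}. \tag{2.4}$$

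Indeed, by Lemma 2.1 it suffices to consider a fork $e$ of the route and its unused child. On the tube of that child, $t_e\le-\Lambda+2$.

**Lemma 2.3.** *Let Assumption A hold. If $x\in\mathcal R$ and $\|\nabla f(x)\|<\varepsilon$, then $x$ lies in the tube of the last edge $e$ of the route, and $t_e(x)>L$.*

*Proof.* Let $x$ be any other point of $\mathcal R$. Let $e$ be the earliest edge of the route with $x\in T_e$, and let $e'$ be the next edge, if there is one. By (2.4), no further tube contains $x$. Put $\tau=t_e(x)-\ell_e$.

If $\tau\le0$, then $\partial_eq_e\le0$ and $\partial_eq_{e'}=2\tau\le0$. Lemma 2.2 gives $\partial_ef\le\partial_eG\le-\varepsilon$.

Now let $\tau>0$. Then $e'$ exists, and $x$ is within distance $2$ of the junction of $e$ and $e'$. Let $\zeta$ be the component of the displacement from the junction that is orthogonal to both edges. At $x$,

$$q_e=t_{e'}^2+\|\zeta\|^2+\psi(\tau),\qquad q_{e'}=\tau^2+\|\zeta\|^2.$$

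If $q_{e'}\le1$, then $\alpha_e=0$, and so $\partial_{e'}f=\partial_{e'}G\le-\varepsilon$.

If $q_{e'}>1$, let $X=\zeta_{e'}(x)$, so that $1<\|X\|\le2$. Then $X^T\nabla q_{e'}\ge2$ and

$$X^T\nabla q_e=\tau\psi'(\tau)+2\|\zeta\|^2\ge1.$$

To see the last inequality, note that the middle expression equals $2\|X\|^2$ if $\tau\ge1/2$, and that $\|\zeta\|^2\ge3/4$ otherwise. Lemma 2.2 now gives $\|\nabla P\|\ge1/(32K)$. Therefore $\|\nabla f\|\ge1/(64K^2)-K^{-3}\ge\varepsilon$. □

### 2.2 Dissipative sequences follow the route

In this subsection Assumption A holds, and $\{x_k\}$ is a $(1/K)$-dissipative sequence with $\|x_0\|\le1$.

By (I) and (II), $f$ varies by at most $5/K$ on the union of the tubes, and $f(x_0)-\inf f\le5/K$. Since $P(x_0)\le-3/4$, every $x\notin\Omega$ satisfies

$$f(x)\ge f(x_0)+\frac1{8K}-2K^{-3}>f(x_0).$$

As $f(x_k)\le V_k\le V_0$, all iterates lie in $\Omega$.

We shall trace the sequence backwards using the following fact. The *junction values* of a valley are $0$ and, for a fork, $\pm\Lambda$.

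(B) *Let $e$ be a valley. If $x_k\in T_e$ and $t_e(x_k)$ differs from every junction value by more than $K+2$, then $k\ge1$ and $x_{k-1}\in T_e$.*

Indeed, $x_0$ lies only in the tube of the first valley, where $|t_e(x_0)|\le1$. The point $x_{k-1}$ lies in some tube and is within distance $K$ of $x_k$. Tubes of nonadjacent edges are too far away by Lemma 2.1. On the tube of an adjacent edge, $t_e$ is within $2$ of a junction value.

The *straight part* of a valley $e$ consists of the points of $\Omega\cap T_e$ with $|t_e|\ge3$ and $-\Lambda+3\le t_e\le\ell_e-3$. No other tube meets $T_e$ in this range of $t_e$. By (III), in this range

$$f(x)=h(t_e)+\phi(\zeta_e), \tag{2.5}$$

where $h'=\partial_eG$ and $\phi$ is defined for $\|\zeta\|^2\le2$. Let $\phi_*$ be the minimum of $\phi$.

The next lemma says that, after a moderate distance, a dissipative sequence has almost no energy left with which to climb.

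**Lemma 2.4.** *Suppose that $x_{k_1},\dots,x_{k_2}$ lie in the straight part of a valley $e$, and that $h(t_e(x_k))\le\bar h$ for all of them. If $\sum_{k=k_1}^{k_2-1}\|s_k\|\ge\Lambda/8$, then*

$$V_{k_2}<\bar h+\phi_*+\varepsilon .$$

*Proof.* We first show that, on the straight part,

$$\phi-\phi_*\le K^4\|\nabla\phi\|^2. \tag{2.6}$$

For $\|\zeta\|\le1$, $P$ equals a constant plus $\|\zeta\|^2/(4K)$. Hence

$$\nabla^2\phi\succeq\Big(\frac1{4K^2}-K^{-3}\Big)I\succeq\frac1{8K^2}I .$$

For $\|\zeta\|\ge1$ we have $\phi(\zeta)\ge\phi(0)+1/(8K^2)-2K^{-3}>\phi(0)$. So $\phi_*$ is attained in the unit ball. There, strong convexity gives $\phi-\phi_*\le4K^2\|\nabla\phi\|^2$.

At a point of the straight part with $\|\zeta\|>1$, Lemma 2.2 gives $\|\nabla P\|\ge1/(8K)$. Hence $\|\nabla\phi\|\ge1/(32K^2)$, while $\phi-\phi_*\le5/K$. This proves (2.6) for large $K$.

Put $E_k=V_k-\bar h-\phi_*$. This sequence is nonincreasing. By (2.5) and (2.6),

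$$E_k\le V_k-f(x_k)+\phi(\zeta_e(x_k))-\phi_*\le\min\{1,K^4\Gamma_k\},\qquad k_1\le k\le k_2 .$$

Suppose that $E_{k_2}\ge\varepsilon$. Then (2.1) yields

$$E_k\ge(1+K^{-5}\|s_k\|)E_{k+1},\qquad k_1\le k<k_2.$$

Since $K^{-5}\|s_k\|\le1$ and $\ln(1+t)\ge t/2$ on $[0,1]$, we obtain

$$\sum_{k=k_1}^{k_2-1}\|s_k\|\le2K^5\ln(1/\varepsilon)\le2K^6<\Lambda/8 .$$

This is a contradiction. □

**Lemma 2.5.** *All iterates lie in $\mathcal R$.*

*Proof.* We have $x_0\in\mathcal R$. Suppose that $x_N$ is the first iterate outside $\mathcal R$. By (2.4), $x_N$ lies in the tube of a fork $e$ of the route, with $t_e(x_N)<-\Lambda/2$. Write $t_k=t_e(x_k)$.

Every point of $\mathcal R$ within distance $K$ of $T_e$ has $t_e\ge-\Lambda/2$. In particular, $t_N\ge-\Lambda/2-K$. Apply (B) repeatedly, going backwards, until an index $k_1$ with $t_{k_1}\ge-\Lambda/8$ is reached. Then $t_{k_1}\le-\Lambda/8+K$, and $x_{k_1},\dots,x_N$ all lie in the straight part of $e$.

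Let $k_2$ be the first index after $k_1$ with $t_{k_2}\le-\Lambda/4$. Then $k_2<N$ and $t_N\le t_{k_2}-1$. Since $h'\le-\varepsilon$, Lemma 2.4 applies with $\bar h=h(t_{k_2})$. It gives

$$V_{k_2}<h(t_{k_2})+\varepsilon+\phi_*\le h(t_N)+\phi_*\le f(x_N)\le V_N .$$

This is impossible, because $V_k$ is nonincreasing. □

**Theorem 2.1.** *Let Assumption A hold, and let $\{x_k\}$ be $(1/K)$-dissipative with $\|x_0\|\le1$. If $\|g_N\|<\varepsilon$, then $N\ge L/(4K)$. If the sequence also has order $p$, then*

$$N\ge\frac L4\,(8K\bar\varepsilon)^{-1/p}.$$

*Proof.* Let $e$ be the last edge of the route, and write $t_k=t_e(x_k)$. By Lemmas 2.3 and 2.5, $x_N\in T_e$ and $t_N>L$. Apply (B), going backwards, until an index $k_1$ with $t_{k_1}\le\Lambda/8$ is reached. Let $k_2$ and $k_3$ be the first indices after $k_1$ with $t_{k_2}\ge L/2$ and $t_{k_3}\ge7L/8$. The points $x_{k_1},\dots,x_{k_3}$ lie in the straight part of $e$.

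Lemma 2.4 with $\bar h=h(t_{k_1})$ gives $V_{k_2}<h(t_{k_1})+\phi_*+\varepsilon$. Also $V_{k_3}\ge h(t_{k_3})+\phi_*$. Therefore

$$V_{k_2}-V_{k_3}\le\varepsilon+\bar\varepsilon L\le2\bar\varepsilon L,\qquad\sum_{k=k_2}^{k_3-1}\|s_k\|\ge\frac{3L}8-K\ge\frac L4 .$$

The first assertion follows from $\|s_k\|\le K$. For the second, Hölder's inequality and (2.2) give

$$(L/4)^{p+1}\le N^p\sum_{k=k_2}^{k_3-1}\|s_k\|^{p+1}\le2K\bar\varepsilon LN^p .\qquad\square$$

### 2.3 A model that cancels its noise

We now state the main result. The model does not depend on $y$, but the route does.

**Theorem 2.2.** *For every sufficiently large even $K$, let*

$$n=2K+1,\qquad m=4K+4,\qquad\sigma=K^{-23},\qquad\varepsilon=K^{-26}2^{-K/2}.$$

*There is a $C^\infty$ map $F:R^n\to R^m$ that satisfies, on all of $R^n$,*

$$\|F\|\le K^{16},\qquad\|J^TJ-I\|\le C_1/K,\qquad\|F^{(j)}\|\le C_j/K\quad(j\ge2), \tag{2.7}$$

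*and has the following property. If $y\sim N(0,\sigma^2I_m)$, then with probability at least $1-1/K$ both statements below hold for problem (1.1).*

*(i) $\|\nabla^jf\|\le C_j/K$ on $R^n$ for all $j\ge1$. For $\|x_0\|\le1$, the level set $\{f\le f(x_0)\}$ is bounded and $f(x_0)-\inf f\le1$.*

*(ii) For every $(1/K)$-dissipative sequence with $\|x_0\|\le1$, the inequality $\|g_N\|<\varepsilon$ implies*

$$N\ge K^{-28}\varepsilon^{-1}.$$

*If the sequence has order $p$, it implies*

$$N\ge K^{-33}\varepsilon^{-(p+1)/p}.$$

*Proof.* **Step 1: the model.** Identify $R^2$ with the complex plane, with imaginary unit $\mathrm i$ and real inner product $\langle\cdot,\cdot\rangle$. Put

$$\rho=K^{13},\quad\kappa=K^{-20},\quad a=K^{-21},\quad a_j=a2^{-\lceil j/2\rceil},\quad\omega=8\cdot2^{-K/2},\quad L=2^{K/2}/16 .$$

With $\chi_j^\pm=\chi(z_j^\pm/H)$, define

$$c=\sum_{j=1}^Ka_j\,\mathrm i^{\,j}(\chi_j^+-\chi_j^-),\qquad\theta=\frac u\rho+\frac\pi2\sum_{j=1}^K(\chi_j^++\chi_j^-),\qquad d=a(\chi_K^++\chi_K^-)\sin\omega u .$$

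Let $l$ run over the $2K$ coordinates of $z$. The model is

$$F(x)=\Big(c+\rho e^{\mathrm i\theta},\ \ \big(He^{\mathrm iz_l/H}-\mathrm i\kappa\big)_l,\ \ 1-d,\ \ 1+P/K\Big). \tag{2.8}$$

It has $2K+1$ complex components and two real ones. We split the data accordingly as $y=(w,(w_l)_l,y',y'')$.

Clearly $\|F\|=O(\sqrt K H)$, which is at most $K^{16}$. The $u$-derivative of the first component is a unit vector, and so is the $z_l$-derivative of $He^{\mathrm iz_l/H}$. These entries form a matrix with orthonormal columns. The remaining entries of $J$ form a matrix of norm

$$O(\rho\sqrt K/H+a+1/K)=O(1/K).$$

For $j\ge2$, the derivatives of order $j$ of the four blocks in (2.8) are $O(1/\rho)$, $O(1/H)$, $O(a)$ and $O(1/K)$, respectively. This proves (2.7).

**Step 2: conditions (I)–(III).** Suppose that $\|y\|\le a$. Expanding the squares gives $f=\Theta(P)+G$, where $\Theta(P)=\frac12(1+P/K-y'')^2+\text{const}$ and

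$$G=\rho\langle e^{\mathrm i\theta},c-w\rangle+\frac12|c-w|^2-H\sum_l\langle e^{\mathrm iz_l/H},\mathrm i\kappa+w_l\rangle-(1-y')d+\frac12d^2 . \tag{2.9}$$

Condition (I) is immediate. Since $|c|\le2a$, the function $G$ and each of its derivatives are $O(a\rho+KH\kappa)=O(K^{-4})$ on $R^n$. This gives (II). Statement (i) follows from this bound, Lemma 2.2 and the estimates at the start of Section 2.2.

On the tube of a valley, every $z_l$ is within $2$ of $0$ or of $H$. So all the $\chi_j^\pm$ are constant near that tube, and (III) follows from (2.9).

**Step 3: the route.** Set $c_0=0$. For $j=1,\dots,K$, define

$$\delta_j=\langle\mathrm i^{\,j},w-c_{j-1}\rangle,\qquad b_j=\operatorname{sign}\delta_j,\qquad c_j=c_{j-1}+b_ja_j\mathrm i^{\,j},$$

with $\operatorname{sign}0=1$. This is bisection of the square $[-a,a]^2$, alternately in the imaginary and real directions. Hence

$$|w-c_{j-1}|\le3a_j,\qquad|w-c_K|\le\tfrac32a_K. \tag{2.10}$$

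Call $y$ *admissible* if $\|y\|\le a$ and $|\delta_j|\ge K^{-4}a_j$ for all $j$.

By Markov's inequality, $\|y\|>a$ has probability at most $m\sigma^2/a^2=m/K^4$. The number $\langle\mathrm i^{\,j},c_{j-1}\rangle$ takes one of $a/(2a_j)$ fixed values. Thus $|\delta_j|<K^{-4}a_j$ forces the Gaussian variable $\langle\mathrm i^{\,j},w\rangle$ into a fixed set of length at most $K^{-4}a$. Consequently, $y$ fails to be admissible with probability at most

$$\frac m{K^4}+K\cdot\frac{K^{-4}a}{\sigma\sqrt{2\pi}}\le\frac1K. \tag{2.11}$$

**Step 4: condition (IV).** Let $y$ be admissible, and take the route of $(b_1,\dots,b_K)$.

On the tube of the fork of $(b_1,\dots,b_{j-1})$ we have

$$c=c_{j-1},\qquad d=0,\qquad\theta=u/\rho+(j-1)\pi/2,\qquad|u|\le2K^8.$$

Hence $\partial_uG=-\langle\mathrm i^{\,j}e^{\mathrm iu/\rho},w-c_{j-1}\rangle$. On this fork $\partial_e=b_j\partial_u$, so (2.10) gives

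$$\partial_eG\le-|\delta_j|+3a_j|u|/\rho\le-(K^{-4}-6K^{-5})a_j\le-\varepsilon .$$

On the tube of a link with running coordinate $z_l$ we have $\cos(z_l/H)\ge1/2$. The sum over $l$ in (2.9) contributes at most $-\kappa/2+a$ to $\partial_eG$. The other terms contribute $O(a\rho/H)$. So $\partial_eG\le-\kappa/4\le-\varepsilon$.

On the tube of the last valley we have $c=c_K$, $d=a\sin\omega u$ and $\omega|u|\le1$. Therefore

$$\partial_eG=\langle\mathrm ie^{\mathrm i\theta},c_K-w\rangle-8a_K(1-y'-d)\cos\omega u\in[-11a_K,-2a_K].$$

Since $a_K=K^5\varepsilon$, condition (IV) holds with $\bar\varepsilon=11K^5\varepsilon$.

**Step 5: the count.** We have $L/4=K^{-26}/(64\varepsilon)$ and $8K\bar\varepsilon=88K^6\varepsilon$. Statement (ii) now follows from Theorem 2.1 for large $K$. □

**Remark 2.1.** The tolerances for consecutive large even $K$ differ by a factor of at most $3$. So the theorem gives a lower bound for every small tolerance, with $K$ of order $\log(1/\varepsilon)$. Normality of the noise is used only in (2.11). The conclusions hold for every admissible $y$.

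**Remark 2.2.** The last valley has length about $1/\varepsilon$, but this is needed only for the sharp exponents. With $L=\Lambda$, the same proof gives a level set inside the ball of radius $K^{16}$. Sequences of order $p$ then still need at least $\varepsilon^{-1/p}$ iterations, which is exponential in $n$ for fixed $p$.

**Remark 2.3.** The model can be made correctly specified. Let $x^\dagger=(-K^{18},0)$ and $\tilde F(x)=F(x)-\chi(-u/K^{18})F(x^\dagger)$. Then $\tilde F(x^\dagger)=0$, so the data equal $\tilde F(x^\dagger)$ plus noise. The bounds (2.7) persist up to constant factors. The two models agree within distance $2K$ of all tubes. By induction, a $(1/K)$-dissipative sequence for $\tilde F$ with $\|x_0\|\le1$ is also one for $F$. Hence (ii) remains valid.

The same tree handles random linear perturbations of a general objective.

**Theorem 2.3.** *For every sufficiently large even $K$, let $n=2K+1$, $\sigma=K^{-23}$ and $\varepsilon=K^{-26}2^{-K}$. There is a $C^\infty$ function $\Phi$ on $R^n$, with $\|\nabla^j\Phi\|\le C_j/K$ for all $j\ge1$, that has the following property. Let $f(x)=\Phi(x)-w^Tx$ with $w\sim N(0,\sigma^2I_n)$. With probability at least $1-1/K$, the following hold for every $\|x_0\|\le1$.*

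*(i) The level set $\{f\le f(x_0)\}$ lies in the ball of radius $K^{16}$, and $f(x_0)-\inf f\le1$. Also $\|\nabla f\|\le C_1/K$ on $R^n$.*

*(ii) Every $(1/K)$-dissipative sequence of order $p$ starting at $x_0$ satisfies $\|g_k\|\ge\varepsilon$ for all $k<\varepsilon^{-1/p}$.*

*Proof.* Take $L=\Lambda$, and keep $a$, $\kappa$ and $\chi_j^\pm$ as above. Put $\xi=\chi(\|x\|/K^{16})$ and

$$G_0=u\Big(\sum_{j=1}^Ka2^{-j}(\chi_j^+-\chi_j^-)-a2^{1-K}(\chi_K^++\chi_K^-)\Big)-\kappa\sum_lz_l,$$

$$\Phi=P/K+(1-\xi)G_0+2a\xi\|x\| .$$

Let $\Theta(P)=P/K$ and $G=f-P/K$, and suppose that $\|w\|\le a$. For $\|x\|\le K^{16}/2$, the function $G$ and its derivatives are $O(K^{-7/2})$. Outside this ball, $G\ge a\|x\|$ and the derivatives of $G$ are $O(a)$. Near the tubes, $\xi=0$. This gives the derivative bounds, conditions (I)–(III), and (i).

Let $w_u$ be the first coordinate of $w$. Put $c_0=0$, $b_j=\operatorname{sign}(w_u-c_{j-1})$ and $c_j=c_{j-1}+b_ja2^{-j}$. Exactly as in (2.11), with probability at least $1-1/K$ we have

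$$\|w\|\le a,\qquad|w_u-c_{j-1}|\ge K^{-4}a2^{-j}\quad(1\le j\le K).$$

On the fork of $(b_1,\dots,b_{j-1})$ we then have $\partial_eG=-|w_u-c_{j-1}|\le-\varepsilon$. On the links, $\partial_eG=-\kappa+O(a)\le-\varepsilon$. Since $|w_u-c_K|\le a2^{-K}$, on the last valley

$$\partial_eG=c_K-w_u-a2^{1-K}\in[-3a2^{-K},-a2^{-K}].$$

These relations hold throughout the corresponding tubes. So (IV) holds with $\bar\varepsilon=3K^5\varepsilon$. If $\|g_N\|<\varepsilon$, Theorem 2.1 gives

$$N\ge(K^7/4)(24K^6\varepsilon)^{-1/p}\ge\varepsilon^{-1/p}.\qquad\square$$

## 3 Consequences for standard methods

In this section $f$ is the function of Theorem 2.2 with admissible $y$, and $x_0=0$. The constants of each method are fixed, and $K$ is large in relation to them. An $\eta$-dissipative sequence, of order $p$ or not, remains so when $\eta$ is decreased. It therefore suffices to verify Definition 2.1 with a constant independent of $K$.

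We begin with line search methods. Fix $\nu,\delta\in(0,1)$, put $V_0=f(x_0)$, and consider

$$s_k=-\alpha_kB_k^{-1}g_k,\qquad0<\alpha_k\le1,\qquad B_k=B_k^T\succeq\nu I,\qquad\operatorname{cond}(B_k)\le1/\nu, \tag{3.1}$$

$$f(x_{k+1})\le V_k+\delta g_k^Ts_k,\qquad V_{k+1}=(1-\vartheta_k)V_k+\vartheta_kf(x_{k+1}),\quad\nu\le\vartheta_k\le1. \tag{3.2}$$

The choice $\vartheta_k=1$ gives the Armijo condition. Other choices give the nonmonotone condition of Zhang and Hager [19].

By (2.7), the following matrices satisfy (3.1) for a suitable $\nu$:

- $B_k=I$, which is steepest descent;
- $B_k=J_k^TJ_k+\mu_kI$ with arbitrary $\mu_k\ge0$, which covers Gauss-Newton and Levenberg-Marquardt;
- $B_k=J_k^TJ_k+A_k$ with uniformly bounded $A_k\succeq0$.

**Corollary 3.1.** *A method satisfying (3.1) and (3.2) needs at least $K^{-33}\varepsilon^{-2}$ iterations to reach $\|g_k\|<\varepsilon$.*

*Proof.* By Theorem 2.2(i), for large $K$ we have $\|s_k\|\le\|g_k\|/\nu\le1$ and $\|g_{k+1}\|\le2\|g_k\|\le1$. From (3.1),

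$$-g_k^Ts_k\ge\nu\|s_k\|^2,\qquad-g_k^Ts_k\ge\nu\|g_k\|\|s_k\|\ge\tfrac\nu2\|s_k\|\|g_{k+1}\|^2.$$

From (3.2), $V_{k+1}\ge f(x_{k+1})$ and

$$V_k-V_{k+1}\ge\nu\big(V_k-f(x_{k+1})\big)\ge\nu\max\{V_{k+1}-f(x_{k+1}),\,-\delta g_k^Ts_k\}.$$

Thus the sequence is $(\nu^2\delta/4)$-dissipative of order $1$, and Theorem 2.2 applies. □

The method of Zhou and Chen [20, Algorithm 2.1] uses Armijo backtracking and starts from $B_0=J_0^TJ_0+A_0$ with $A_0\succ0$. It sets $B_{k+1}=J_{k+1}^TJ_{k+1}+A_{k+1}$, with a BFGS matrix $A_{k+1}\succ0$, when

$$\frac{\|r_{k+1}\|}{\|r_k\|}\cdot\frac{r_{k+1}^T(J_{k+1}-J_k)s_k}{\|s_k\|^2} \tag{3.3}$$

reaches a positive threshold. Otherwise it sets $B_{k+1}=J_{k+1}^TJ_{k+1}+\|r_{k+1}\|I$. No bound on $A_k$ needs to be assumed in the next result.

**Corollary 3.2.** *For every $A_0\succ0$ and every positive threshold, the method of [20] needs at least $K^{-33}\varepsilon^{-2}$ iterations to reach $\|g_k\|<\varepsilon$.*

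*Proof.* We always have $B_k\succeq J_k^TJ_k\succeq I/2$, so $\|s_k\|\le2\|g_k\|\le1$. By Theorem 2.2, $S=\nabla^2f-J^TJ=-I+O(1/K)$ on $R^n$. Using also (2.7),

$$r_{k+1}^T(J_{k+1}-J_k)s_k=\int_0^1r_{k+1}^TF''(x_k+ts_k)[s_k,s_k]\,dt=\int_0^1s_k^TS(x_k+ts_k)s_k\,dt+O(\|s_k\|^3/K).$$

Hence (3.3) is negative, and $B_k=J_k^TJ_k+\|r_k\|I$ for all $k\ge1$. By the proof of Corollary 3.1, the sequence $x_1,x_2,\dots$ is $(1/K)$-dissipative of order $1$. Since $\|x_1\|\le1$, Theorem 2.2 applies to it. Finally, $\|g_0\|\ge\varepsilon$ by Lemma 2.3. □

Exact higher derivatives do not remove the difficulty. Consider adaptive regularization of order $p$ [3], with a positive lower bound on the regularization parameter. For $p=2$ this is an adaptive form of cubic regularization [15]. It is shown in [3, Section 2] that accepted steps satisfy

$$f(x_k)-f(x_{k+1})\ge\nu\|s_k\|^{p+1},\qquad\nu\|g_{k+1}\|\le\|s_k\|^p. \tag{3.4}$$

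Here $\nu>0$ depends only on $p$, the parameters of the method, and an upper bound for the Lipschitz constant of $\nabla^pf$.

Consider also a trust region method with radii $\Delta_k\le\bar\Delta$ and uniformly bounded model Hessians. Suppose that it obtains a fixed fraction of the Cauchy decrease and has a positive acceptance threshold. Its accepted steps satisfy [8, Chapter 6]

$$\|s_k\|\le\Delta_k\le\bar\Delta,\qquad f(x_k)-f(x_{k+1})\ge\nu\|g_k\|\min\{\Delta_k,\|g_k\|\} \tag{3.5}$$

for a constant $\nu>0$.

**Corollary 3.3.** *To reach $\|g_k\|<\varepsilon$, a method whose accepted steps satisfy (3.4) needs at least $K^{-33}\varepsilon^{-(p+1)/p}$ iterations. A method whose accepted steps satisfy (3.5) needs at least $K^{-28}\varepsilon^{-1}$ iterations.*

*Proof.* Take $V_k=f(x_k)$. Rejected steps have $s_k=0$ and satisfy Definition 2.1 trivially.

Under (3.4), the bound $f(x_0)-\inf f\le1$ gives $\|s_k\|\le\nu^{-1/(p+1)}$. The decrease is at least $\nu^2\|s_k\|\|g_{k+1}\|$. So the sequence is dissipative of order $p$.

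Under (3.5), the decrease is at least $\nu\|s_k\|\min\{\|g_k\|,\|g_k\|^2/\bar\Delta\}$. So the sequence is dissipative. In both cases Theorem 2.2 applies. □

**Remark 3.1 (sharpness).** Consider any problem satisfying (2.7) and Theorem 2.2(i). Monotone backtracking with $B_k=I$ or $B_k=J_k^TJ_k$ decreases $f$ by at least a constant multiple of $\|g_k\|^2$ per step. It therefore finishes in $O(\varepsilon^{-2})$ iterations. With $B_k=J_k^TJ_k+\|r_k\|I$, and hence for the method of [20], the bound is $O((1+\|r_0\|)\varepsilon^{-2})$. The inequalities (3.4) give $O(\varepsilon^{-(p+1)/p})$ accepted steps. For these methods, our lower bounds are thus sharp up to powers of $\log(1/\varepsilon)$.

**Remark 3.2.** The proofs of Corollary 3.1 and of the first part of Corollary 3.3 also apply to the function in Theorem 2.3. Hence, under a random linear perturbation, steepest descent with backtracking can need more than $2^K$ iterations in dimension $2K+1$. Cubic regularization can need more than $2^{K/2}$. Both bounds hold with probability at least $1-1/K$, on a level set of polynomial diameter.

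## 4 Conclusions

We have shown that the Gauss-Newton and Levenberg-Marquardt methods with backtracking, the hybrid method of [20], and adaptive regularization methods have exponential smoothed complexity. This holds even for models with bounded derivatives and an almost perfectly conditioned Jacobian. Gaussian noise of inverse polylogarithmic size leaves their worst-case exponents in $\varepsilon$ unchanged. Noise makes the stationary points nondegenerate almost surely, but this does not bound the length of the global phase.

The result concerns dissipative sequences started in a prescribed unit ball. It is not a lower bound for all algorithms. In particular, it does not cover line searches with unrestricted step lengths, or BFGS methods without safeguards, such as that of [11]. The examples have a large residual throughout the region visited, and the powers of $K$ have not been optimized. Within these limits, a polynomial smoothed guarantee requires either further assumptions on the problem or a method that violates Definition 2.1.
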